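# The Gap between Quantile and Threshold Calibration in Probabilistic Forecasting

Claude

*Autonomous unpublished manuscript*

**Abstract.** A predictive distribution can be checked through its quantiles or through the probabilities that it assigns to thresholds. Gneiting and Resin conjectured that the two resulting notions of calibration coincide for continuous, strictly increasing forecasts. We show that neither implies the other, and we determine how far apart they can be. Quantile calibration limits the threshold error to $1/e$, and this constant is optimal, whereas threshold calibration is compatible with arbitrarily wrong coverage of quantiles. We find the extremal forecasts by reading quantile calibration as demographic parity, which reduces their construction to linear equations on conditional distributions followed by a monotone coupling.

## 1. Introduction

Forecasts of weather, epidemics and financial losses are now routinely issued as probability distributions. The first requirement on such a forecast is *calibration*: its statements should agree with the frequencies later observed [Daw84, DGT98, GBR07]. Different users, however, extract different statements from the same distribution. A risk manager fixes a probability and reads off a quantile, while a flood agency fixes a water level and reads off a probability. If a forecast is reliable for one of them, is it reliable for the other?

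Let $Y$ be a real outcome and let $F$ be a forecast of it, that is, a random cumulative distribution function (CDF). Suppose that $F$ is continuous and strictly increasing, and write $Q_\alpha=F^{-1}(\alpha)$. The forecast is *quantile calibrated* if
$$
\mathbb P(Y\le Q_\alpha\mid Q_\alpha)=\alpha\quad\text{a.s., for every }\alpha\in(0,1),\tag{1}
$$
and *threshold calibrated* if
$$
\mathbb P(Y\le t\mid F(t))=F(t)\quad\text{a.s., for every }t.\tag{2}
$$
Condition (1) is also known as conditional exceedance probability (CEP) calibration [MGG+07, SZ17], and condition (2) comes from [HZG21]. Taking expectations in (1) gives *probabilistic calibration*, $\mathbb P(Y\le Q_\alpha)=\alpha$. Taking expectations in (2) gives *marginal calibration*, $\mathbb P(Y\le t)=\mathbb E F(t)$.

Gneiting and Resin arranged these notions in a hierarchy. They proved that (1) and (2) are equivalent when $F$ takes countably many values [GR23, Theorem 2.16]. This covers in-sample diagnostics, but excludes even a Gaussian regression with a continuous covariate. Directly after that theorem, they raise three problems.

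1. They conjecture that the equivalence holds without countability.
2. They conjecture that CEP or quantile calibration implies threshold calibration for arbitrary forecasts, continuous or not.
3. They leave open whether either notion implies at least marginal calibration.

These are the only implications that their hierarchy leaves undecided. The implication from CEP to threshold calibration is still stated as a conjecture in the recent work of Resin, Yang and Gneiting [RYG26].

Our approach comes from algorithmic fairness. As is familiar in backtesting [EM04], condition (1) says that the hit indicator $\mathbf 1\{Y\le Q_\alpha\}$ has mean $\alpha$ and is independent of $Q_\alpha$. Thus $Q_\alpha$ satisfies *demographic parity*, with the hit as sensitive variable. Le Gouic, Loubes and Rigollet [LLR20] computed the exact cost of demographic parity in regression; see also the independent work [CDH+20]. They observe that the constraint involves a predictor only through its *profile*, the list of its conditional laws given the sensitive variable. One may therefore optimize over profiles, and recover a predictor afterwards from the monotone multimarginal coupling [AC11]. We borrow both steps. The additional difficulty is that a forecast must satisfy one parity constraint for each $\alpha$, with quantiles that never cross.

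### Our contributions

We answer all three problems in the negative and find the sharp statements that replace the conjectures.

- Under quantile calibration, the threshold error on any set of forecast probabilities is at most $1/e$, and at most the Lebesgue measure of that set. The second bound extends the known implication from countable families to singular ones.
- We determine the exact range of $\mathbb EF(t)$ under quantile calibration. Each end of the range can be approached at all thresholds simultaneously, and the constant $1/e$ is optimal.
- Under threshold calibration, the law of $F(Y)$ can be arbitrarily close to any law on $[0,1]$.
- Both implications already fail for Gaussian forecasts. For finitely many outcomes, CEP calibration implies threshold calibration with three outcomes, but not with four.

Section 2 introduces profiles, and Section 3 bounds the gap between the two notions. Section 4 builds forecasts that attain the bounds in the limit. Section 5 treats Gaussian and discrete forecasts. All proofs are in Appendix A.

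## 2. Calibrated forecasts

Fix an open interval $I$, and let $\mathcal D$ be the set of continuous, strictly increasing CDFs on $I$, that is, of increasing bijections $I\to(0,1)$. A *pair* is a random element $(F,Y)$ of $\mathcal D\times I$. With $Z:=F(Y)$, we have
$$
Q_\alpha\le t\iff\alpha\le F(t),\qquad Y\le Q_\alpha\iff Z\le\alpha,\qquad Y\le t\iff Z\le F(t).\tag{3}
$$
The *quantile error* and the *threshold error* are the signed measures
$$
\kappa_\alpha(B):=\mathbb E\big[(\mathbf 1\{Y\le Q_\alpha\}-\alpha)\,\mathbf 1\{Q_\alpha\in B\}\big],\qquad B\subset I,
$$
$$
\tau_t(B):=\mathbb E\big[(\mathbf 1\{Y\le t\}-F(t))\,\mathbf 1\{F(t)\in B\}\big],\qquad B\subset(0,1).
$$
Condition (1) says that every $\kappa_\alpha$ vanishes, and condition (2) that every $\tau_t$ does. Probabilistic and marginal calibration say only that their total masses vanish. All four notions are invariant under increasing bijections of the outcome scale, so we may choose $I$ as we please.

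We call a pair *regular* if the conditional CDF of $Y$ given $F$ lies in $\mathcal D$ almost surely. Mixtures of elements of $\mathcal D$ lie in $\mathcal D$, so the same then holds given any functional of $F$. Regular pairs therefore satisfy Assumptions 2.6 and 2.15(i) of [GR23]. For them, the CEP calibration and the quantile calibration of that paper both coincide with (1).

The hit indicator changes with $\alpha$. To handle all levels together, we route the dependence between the forecast and the hits through a single variable.

**Definition 1 (Profile).** A pair is *grouped* by a variable $S$ with countably many values if $F$ and $Z$ are independent given $S$. Write $\pi_s=\mathbb P(S=s)$ and $H_s(\alpha)=\mathbb P(Z\le\alpha\mid S=s)$. The *profile* of $F$ is the family of functions
$$
u_s(t,\alpha):=\mathbb P(Q_\alpha\le t\mid S=s)=\mathbb P(F(t)\ge\alpha\mid S=s).
$$

For fixed $\alpha$, this is the fairness profile of $Q_\alpha$ in the sense of [LLR20]. For fixed $t$, the function $u_s(t,\cdot)$ determines the law $\lambda_{s,t}$ of $F(t)$ given $S=s$. By (3) and conditional independence, each of the following notions is a linear condition on the profile.

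- **Quantile calibration** holds if and only if, for all $t$ and $\alpha$,
$$
\sum_s\pi_s\,(H_s(\alpha)-\alpha)\,u_s(t,\alpha)=0.\tag{4}
$$
- **Threshold calibration** holds if and only if, for all $t$,
$$
\sum_s\pi_s\,(H_s(\alpha)-\alpha)\,\lambda_{s,t}(\mathrm d\alpha)=0.\tag{5}
$$
- **Marginal calibration** is the equality, for all $t$, of
$$
\mathbb P(Y\le t)=\sum_s\pi_s\int u_s(t,\alpha)\,\mathrm dH_s(\alpha)\quad\text{and}\quad\mathbb EF(t)=\sum_s\pi_s\int_0^1u_s(t,\alpha)\,\mathrm d\alpha.\tag{6}
$$

Equation (4) constrains the profile, whereas (5) constrains its derivative in $\alpha$. We shall solve these equations within the following class.

**Definition 2 (Admissible function).** A continuous function $u:I\times(0,1)\to(0,1)$ is *admissible* if every $u(\cdot,\alpha)$ is an increasing bijection onto $(0,1)$ and every $u(t,\cdot)$ is a decreasing bijection onto $(0,1)$.

For example, when $I=(0,1)$ and $\theta>0$, the function
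$$
\ell_\theta(t,\alpha):=\frac{\theta t(1-\alpha)}{\theta t(1-\alpha)+(1-t)\alpha}\tag{7}
$$
is admissible. It increases from $0$ to $1$ as $\theta$ goes from $0$ to $\infty$.

## 3. An upper bound on the gap

The results of this section hold for all pairs, grouped or not. Let $U$ be uniform on $(0,1)$ and independent of $(F,Y)$, and let $\hat Y:=Q_U$ be an outcome simulated from the forecast. The two errors add up to the discrepancy between real and simulated outcomes.

**Theorem 3.** *For all $t\in I$ and $\alpha\in(0,1)$,*
$$
\kappa_\alpha\big(I\cap(-\infty,t]\big)+\tau_t\big((0,\alpha)\big)=\mathbb P(Y\le t,\ Z\le\alpha)-\mathbb P(\hat Y\le t,\ U\le\alpha).\tag{8}
$$
*Hence any two of the following properties imply the third: quantile calibration, threshold calibration, and equality in law of $(Y,F(Y))$ and $(\hat Y,F(\hat Y))$.*

Demographic parity supplies a second constraint. Under (1), the law of $Q_\alpha$ equals its law given a hit, and on a hit $Q_\alpha\ge Y$. Therefore $\mathbb P(Q_\alpha\le t)\le\mathbb P(Y\le t)/\alpha$. Integrating this weak-type bound in $\alpha$, as one does for maximal inequalities, produces the function
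$$
\psi(p):=\int_0^1\min(1,p/\alpha)\,\mathrm d\alpha=p-p\log p,\qquad p\in[0,1].
$$

**Theorem 4.** *(i) If a pair is quantile calibrated, then for every $t\in I$ and every Borel set $B\subset(0,1)$,*
$$
|\tau_t(B)|\le\min\{\mathrm{Leb}(B),\,1/e\}.\tag{9}
$$
*Moreover, with $p=\mathbb P(Y\le t)$,*
$$
1-\psi(1-p)\le\mathbb EF(t)\le\psi(p).\tag{10}
$$
*(ii) If a pair is threshold calibrated, then $|\kappa_\alpha(B)|\le\mathbb P(Y\in B)$ for every $\alpha$ and every Borel set $B\subset I$.*

**Remark 5.** Theorem 4 explains the role of countability. Suppose that each $F(t)$ is concentrated on a Lebesgue null set. Then so is $\tau_t$, and (9) shows that quantile calibration implies threshold calibration. Likewise, threshold calibration implies quantile calibration whenever the law of each $Q_\alpha$ is singular with respect to that of $Y$. Under threshold calibration $Y$ has the continuous CDF $\mathbb EF$, so both conditions hold for countable families. This recovers [GR23, Theorem 2.16(b)].

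## 4. Forecasts that attain the gap

### 4.1 Building a forecast from its profile

In [LLR20], a single uniform variable is passed through the quantile functions of all the groups. We use the same coupling across groups and levels simultaneously, so that monotonicity of the profile prevents the quantiles from crossing.

Suppose we are given weights $\pi_s$, laws $H_s$ on $(0,1)$ and admissible functions $u_s$.

1. Draw $S$ from $\pi$, and then $Z$ from $H_S$.
2. Draw an independent uniform variable $W$, and define $F$ by $u_S(t,F(t))=W$.
3. Set $Y:=F^{-1}(Z)$.

**Lemma 6.** *This procedure defines a pair grouped by $S$, with conditional laws $H_s$ and profile $(u_s)$. The pair is regular if every $H_s$ is an increasing bijection of $[0,1]$.*

To construct a calibrated forecast, it now suffices to find admissible solutions of (4) or of (5).

### 4.2 Making the clairvoyant forecast fair

The following heuristic identifies the extremal profile. Take $I=(0,1)$, let $Y=Z$ be uniform, and start from the clairvoyant forecast $Q_\alpha=Z$. Its laws in the groups $\{Z\le\alpha\}$ and $\{Z>\alpha\}$ are uniform on $(0,\alpha)$ and on $(\alpha,1)$. The quadratic loss of [LLR20] would move both laws to their barycenter. Our objective $\mathbb EF(t)$ is linear in the profile and favors small quantiles, so we move the second law onto the first. Using the map $z\mapsto\alpha(1-z)/(1-\alpha)$ keeps the quantiles ordered:
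$$
Q_\alpha=\min\Big\{Z,\ \frac{\alpha(1-Z)}{1-\alpha}\Big\}.
$$
The corresponding CDF is $t\mapsto a_t(Z)$, where
$$
a_t(z):=\begin{cases}1,&z\le t,\\[2pt] \dfrac{t}{1+t-z},&z>t.\end{cases}\tag{11}
$$
It satisfies $\mathbb E\,a_t(Z)=\psi(t)$, but it has an atom at the outcome and does not belong to $\mathcal D$. In the proof of the next theorem we smooth its profile while keeping (4) exact, and then apply Lemma 6.

**Theorem 7.** *For every $G\in\mathcal D$ and $\varepsilon>0$, there is a regular, quantile calibrated pair with $Y\sim G$ and*
$$
\sup_t\big|\mathbb EF(t)-\psi(G(t))\big|\le\varepsilon.
$$
*The same holds with $1-\psi(1-G(t))$ in place of $\psi(G(t))$.*

Both inequalities in (10) are therefore sharp. At the threshold where $G(t)=1/e$, the average forecast probability approaches $2/e$. Hence the constant $1/e$ in (9) is optimal, already for $B=(0,1)$.

**Remark 8.** The gap affects predictive means as well. Let $I=(0,\infty)$ and let $Y$ be exponential with mean one. By (10), the average predictive mean of a quantile calibrated forecast is at most $\int_0^\infty(1+t)e^{-t}\,\mathrm dt=2$. By Theorem 7 and Fatou's lemma, it can be arbitrarily close to $2$.

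### 4.3 Threshold calibration with arbitrary coverage

In the other direction there is no analogue of the constant $1/e$. Equation (5) weights a group by the density of $F(t)$ at level $\alpha$. A group whose forecasts pass quickly through that level thus counts for little, even if it contains most of the cases.

**Theorem 9.** *Let $H$ be an increasing bi-Lipschitz bijection of $[0,1]$ that equals the identity near $0$ and near $1$. There is a regular, threshold calibrated pair with*
$$
\mathbb P(Y\le Q_\alpha)=H(\alpha)\qquad\text{for all }\alpha\in(0,1).
$$

Such $H$ are weakly dense among all laws on $[0,1]$. For instance, a forecast can be calibrated at every threshold while its central $99\%$ interval covers the outcome less than $1\%$ of the time.

## 5. Counterexamples in standard models

The extremal forecasts above have unusual shapes. The failure of the conjectures does not depend on this, as the next two direct constructions show.

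**Theorem 10.** *Let $\mu$ be standard normal, let $\sigma$ be independent of $\mu$ and uniform on $\{1,2\}$, and let $F=\mathcal N(\mu,\sigma^2)$. There are outcomes $Y$ and $Y'$, with smooth positive conditional densities given $F$, such that*

*(i) $(F,Y)$ is quantile calibrated but not marginally calibrated;*

*(ii) $(F,Y')$ is threshold calibrated but not probabilistically calibrated.*

**Remark 11.** This is an instance of the Borel–Kolmogorov paradox. The events $\{Q_\alpha=t\}$ and $\{F(t)=\alpha\}$ are equal, and the proof of [GR23] conditions on them when they have positive probability. Here they are null, and the two ways of conditioning weight the forecasts differently, by the Jacobian $\sigma$.

Finally, let $Y$ and the forecast be supported on $\{1,\dots,K\}$. Following [GR23], put
$$
Q_\alpha:=\min\{j:F(j)\ge\alpha\},\qquad Z:=F(Y-1)+V\big(F(Y)-F(Y-1)\big),
$$
where $V$ is an independent uniform variable. CEP calibration then means that $\mathbb P(Z\le\alpha\mid Q_\alpha)=\alpha$ almost surely for every $\alpha\in(0,1)$.

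**Theorem 12.** *If $K\le3$, CEP calibration implies threshold calibration. If $K=4$, it does not even imply marginal calibration.*

## 6. Conclusion

Quantile and threshold calibration are logically independent for continuous, strictly increasing forecasts. The first guarantees the second up to an error of exactly $1/e$, while the second gives no guarantee on coverage. Their equivalence on finite samples does not extend to the population, so a forecast intended for both uses should be checked in both ways.

Several questions remain. Theorems 4 and 7 place the supremum of $\mathbb E\,|\mathbb P(Y\le t\mid F(t))-F(t)|$ over quantile calibrated pairs between $1/e$ and $2/e$. What is its value? How large can the gap be within a parametric family such as the Gaussian one? Remark 5 gives sufficient conditions for the two notions to agree. Exactly which laws of $F$ force them to agree?

## Appendix A. Proofs

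**Proof of Theorem 3.** Put $A=F(t)$. By (3), the left-hand side of (8) equals
$$
\mathbb E\big[(\mathbf 1\{Z\le\alpha\}-\alpha)\mathbf 1\{\alpha\le A\}+(\mathbf 1\{Z\le A\}-A)\mathbf 1\{A<\alpha\}\big]=\mathbb P(Z\le\alpha\wedge A)-\mathbb E[\alpha\wedge A].
$$
Now $\{Z\le\alpha\wedge A\}=\{Y\le t,Z\le\alpha\}$, and
$$
\mathbb E[\alpha\wedge A]=\mathbb P(U\le\alpha\wedge A)=\mathbb P(\hat Y\le t,U\le\alpha).
$$
This proves (8). A finite signed measure is determined by its distribution function. So the two terms on the left and the difference on the right vanish identically exactly when the three respective properties hold. ∎

**Proof of Theorem 4.** (i) Fix $t$, let $\lambda$ be the law of $A=F(t)$, and set
$$
u(\alpha)=\mathbb P(A\ge\alpha),\qquad n(\alpha)=\mathbb P(Y\le t\mid Z=\alpha)\in[0,1].
$$
Under quantile calibration, $\kappa_\alpha=0$ and $Z$ is uniform. Thus (8) becomes
$$
\tau_t((0,\alpha))=\int_0^\alpha(n(a)-u(a))\,\mathrm da.
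$$
So $\tau_t$ has density $n-u\in[-1,1]$, which gives $|\tau_t(B)|\le\mathrm{Leb}(B)$.

The definition of $\tau_t$ also gives the inequalities of measures
$$
-a\,\lambda(\mathrm da)\le\tau_t(\mathrm da)\le(1-a)\,\lambda(\mathrm da).
$$
Hence $w:=(u-n)_+$ satisfies
$$
0\le w(a)\le\lambda([a,1)),\qquad w(a)\,\mathrm da\le a\,\lambda(\mathrm da).\tag{12}
$$
We claim that (12) forces $\int_0^1w\le1/e$. Define the absolutely continuous function
$$
v(\alpha)=1-\int_0^\alpha\frac{w(a)}a\,\mathrm da.
$$
By (12), $v(\alpha)\ge1-\lambda((0,\alpha))\ge w(\alpha)$. Let $h(\alpha)=1/e$ on $[0,1/e]$ and $h(\alpha)=-\alpha\log\alpha$ on $[1/e,1]$. Then $h'\le0$ and $h'(\alpha)-h(\alpha)/\alpha\le-1$ on $(0,1)$. Consequently, almost everywhere,
$$
(vh)'=vh'-\frac{wh}{\alpha}\le w\Big(h'-\frac h\alpha\Big)\le-w.
$$
Since $v(0)h(0)=1/e$ and $h(1)=0$, integration proves the claim.

The function $a\mapsto(n-u)_+(1-a)$ satisfies (12) with $\lambda$ replaced by the law of $1-A$. Its integral is therefore also at most $1/e$. Both the negative and the positive part of $\tau_t$ have mass at most $1/e$, and (9) follows.

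For (10), apply (1) on the events $\{Q_\alpha\le t\}$ and $\{Q_\alpha>t\}$:
$$
\alpha u(\alpha)=\mathbb P(Z\le\alpha\le A)\le p,\qquad(1-\alpha)(1-u(\alpha))=\mathbb P(A<\alpha<Z)\le1-p.
$$
Since $\mathbb EA=\int_0^1u$, the first inequality gives $\mathbb EA\le\psi(p)$ and the second gives $1-\mathbb EA\le\psi(1-p)$.

(ii) If every $\tau_t$ vanishes, (8) yields
$$
\kappa_\alpha(B)=\mathbb P(Y\in B,Z\le\alpha)-\mathbb P(\hat Y\in B,U\le\alpha).
$$
By marginal calibration, $\hat Y$ has the law of $Y$. Both terms therefore lie in $[0,\mathbb P(Y\in B)]$. ∎

**Proof of Lemma 6.** By admissibility, the equation $u_S(t,\alpha)=W$ has exactly one solution $\alpha$ for each $t$, and exactly one solution $t$ for each $\alpha$. So $F$ is a bijection $I\to(0,1)$. If $t<t'$, then $u_S(t',F(t))>W$, whence $F(t')>F(t)$. Thus $F\in\mathcal D$.

Next, $F(t)\ge\alpha$ if and only if $W\le u_S(t,\alpha)$, so the profile is $(u_s)$. Given $S$, the forecast is a function of $W$, and is therefore independent of $Z=F(Y)$.

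Finally, the CDF of $Y$ given $(S,W)$ is $H_S\circ F$, which lies in $\mathcal D$ under the stated assumption. The CDF of $Y$ given $F$ is a mixture of these, so it lies in $\mathcal D$ too. ∎

**Proof of Theorem 7.** We work on $I=(0,1)$. Fix an integer $m\ge2$ and put $p_i=i/m$ for $0\le i\le m$.

*Step 1: the groups.* For $0<p<1$, the map $a_p$ of (11) restricts to an increasing bijection of $(p,1)$. On that interval,
$$
z-a_p(z)=\frac{(z-p)(1-z)}{1+p-z}>0.
$$
A two-sided orbit of this bijection therefore gives an increasing sequence $(z_k)_{k\in\mathbb Z}$ with limits $p$ and $1$ and with $a_p(z_{k+1})=z_k$. The intervals $(z_k,z_{k+1}]$, together with $(0,p]$, partition $(0,1)$. If $z$ and $z'$ both lie in $(z_k,z_{k+1}]$, then $a_p(z')<z$.

Let $(J_s)$ be the common refinement of these partitions for $p=p_1,\dots,p_{m-1}$. It is a countable partition into intervals. Let $\pi_s$ be the length of $J_s$ and $\bar H_s$ the uniform CDF on $J_s$, so that $\sum_s\pi_s\bar H_s(\alpha)=\alpha$.

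*Step 2: a solution of (4).* Draw $S$ from $\pi$, and then draw $Z$ and $Z'$ independently from $\bar H_S$. Both are uniform on $(0,1)$. Put $A_i=a_{p_i}(Z')$, so that $A_0=0$ and $A_m=1$. By Step 1, $A_i=1$ when $Z\le p_i$, and $A_i<Z$ otherwise. Hence, for $\alpha\in(0,1)$,
$$
\mathbb P(Z\le\alpha\le A_i)=\min(\alpha,p_i),\qquad\mathbb P(Z\le A_i)=p_i.
$$
For $\alpha\le p_i$ we always have $A_i\ge\alpha$. For $\alpha>p_i$, we have $A_i\ge\alpha$ exactly when $Z'\le p_i$ or $Z'\ge1+p_i-p_i/\alpha$. Thus $\mathbb P(A_i\ge\alpha)=\min(1,p_i/\alpha)$, and
$$
\mathbb P(Z\le\alpha\le A_i)=\alpha\,\mathbb P(A_i\ge\alpha),\qquad\mathbb EA_i=\psi(p_i).
$$

Define $\bar u_s(p_i,\alpha)=\mathbb P(A_i\ge\alpha\mid S=s)$, and interpolate linearly in $t$ between the points $p_i$. The function $\bar u_s$ is nonincreasing in $\alpha$. It is nondecreasing in $t$ because $a_p(z)$ is nondecreasing in $p$. It is continuous on $(0,1)^2$ because no $A_i$ has an atom in $(0,1)$.

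Let $\psi_m$ be the piecewise linear interpolant of $\psi$ at the $p_i$. Since $Z$ and $A_i$ are independent given $S$, the identities above and linearity give, for all $t$ and $\alpha$,
$$
\sum_s\pi_s(\bar H_s(\alpha)-\alpha)\,\bar u_s(t,\alpha)=0,\tag{13}
$$
$$
\sum_s\pi_s\int\bar u_s(t,\alpha)\,\mathrm d\bar H_s(\alpha)=t,\qquad\sum_s\pi_s\int_0^1\bar u_s(t,\alpha)\,\mathrm d\alpha=\psi_m(t).\tag{14}
$$

*Step 3: an admissible solution.* For $0<\theta<1$, with $\ell_\theta$ as in (7), set
$$
u_s=(1-\bar u_s)\,\ell_\theta+\bar u_s\,\ell_{1/\theta},\qquad H_s(\alpha)=(1-\theta)\bar H_s(\alpha)+\theta\alpha.
$$
Increasing $t$ strictly increases both $\ell_\theta$ and $\ell_{1/\theta}$, and does not decrease the weight on the larger of the two. So $u_s$ is strictly increasing in $t$. In the same way it is strictly decreasing in $\alpha$. It is continuous and lies between two admissible functions, so it has the required limits and is admissible. Each $H_s$ is an increasing bijection of $[0,1]$.

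The left-hand side of (4) equals
$$
(1-\theta)\Big[\ell_\theta\sum_s\pi_s(\bar H_s(\alpha)-\alpha)+(\ell_{1/\theta}-\ell_\theta)\sum_s\pi_s(\bar H_s(\alpha)-\alpha)\,\bar u_s\Big],
$$
which vanishes by Step 1 and (13). Lemma 6 therefore provides a regular, quantile calibrated pair. Let $G_\theta\in\mathcal D$ be the CDF of its outcome.

*Step 4: the limit.* As $\theta\to0$, we have $u_s\to\bar u_s$ pointwise. By (6), (14) and dominated convergence, $G_\theta(t)\to t$ and $\mathbb EF(t)\to\psi_m(t)$. Pointwise convergence of CDFs to a continuous CDF is uniform. Since $\psi$ is uniformly continuous, taking $m$ large and then $\theta$ small gives
$$
\sup_t|\mathbb EF(t)-\psi(G_\theta(t))|\le\varepsilon.
$$
Transforming the outcome scale by $G^{-1}\circ G_\theta$ proves the first assertion.

For the second, apply the first to the CDF $1-G(-t)$, and replace $Y$ by $-Y$ and $F(t)$ by $1-F(-t)$. This reflection preserves regularity. It also preserves (1), because $Y=Q_\alpha$ has probability zero. ∎

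**Proof of Theorem 9.** Take $I=(0,1)$. Write $D(\alpha)=H(\alpha)-\alpha$, and choose $\delta\in(0,1/2)$ such that $D$ vanishes outside $(\delta,1-\delta)$. We use two groups, with $\pi_1=1-\eta$, $\pi_2=\eta$ and
$$
H_1(\alpha)=\alpha+\frac{1+\eta^2}{1-\eta}\,D(\alpha),\qquad H_2(\alpha)=\alpha-\eta D(\alpha).
$$
Since $H$ is bi-Lipschitz, both are increasing bijections of $[0,1]$ for small $\eta>0$. Moreover $\pi_1H_1+\pi_2H_2=H$.

Put $\beta_1=\eta^2/(1+\eta^2)$, $\beta_2=1$ and $r_s^\pm(t)=t\pm\beta_st(1-t)$. The functions $r_s^-<r_s^+$ are increasing bijections of $(0,1)$. Define
$$
u_s(t,\alpha)=\begin{cases}
r_s^+(t)+\big(1-r_s^+(t)\big)\,\ell_1(t,\alpha/\delta),&\alpha<\delta,\\[4pt]
\dfrac{1-\delta-\alpha}{1-2\delta}\,r_s^+(t)+\dfrac{\alpha-\delta}{1-2\delta}\,r_s^-(t),&\delta\le\alpha\le1-\delta,\\[8pt]
r_s^-(t)\,\ell_1\big(t,(\alpha-1+\delta)/\delta\big),&\alpha>1-\delta.
\end{cases}
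$$
Each piece increases strictly from $0$ to $1$ in $t$. In $\alpha$, the pieces decrease strictly from $1$ to $r_s^+$, from $r_s^+$ to $r_s^-$, and from $r_s^-$ to $0$. So $u_s$ is admissible.

On $(\delta,1-\delta)$, the law $\lambda_{s,t}$ has density $2\beta_st(1-t)/(1-2\delta)$. The left-hand side of (5) is therefore
$$
\big[(1+\eta^2)\beta_1-\eta^2\beta_2\big]\,\frac{2t(1-t)}{1-2\delta}\,D(\alpha)\,\mathrm d\alpha=0.
$$
Lemma 6 gives a regular, threshold calibrated pair with $Z\sim H$. ∎

**Proof of Theorem 10.** Let $\Phi$ and $\varphi$ be the standard normal CDF and density. Fix a smooth, compactly supported function $\chi\ge0$ on $\mathbb R^2$ that is not identically zero. Given constants $c_1,c_2$, define the outcome by
$$
\mathbb P(Y\le\mu+\sigma z\mid\mu,\sigma)=\Phi(z)+\eta\,c_\sigma\,\frac{\chi(\mu+\sigma z,z)}{\varphi(\mu)},\qquad z\in\mathbb R.
$$
The added term is smooth and compactly supported in $(\mu,z)$, and $\varphi(z)$ is bounded below on its support. So for small $\eta>0$ the right-hand side is a CDF in $z$ with a smooth positive density, for all $\mu$ and $\sigma$.

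For $\alpha=\Phi(z)$ we have $Q_\alpha=\mu+\sigma z$. Integrating over $\mu$ and substituting $t=\mu+\sigma z$ gives
$$
\kappa_\alpha(B)=\frac\eta2\,(c_1+c_2)\int_B\chi(t,z)\,\mathrm dt.
$$
For fixed $t$ we have $F(t)=\Phi((t-\mu)/\sigma)$. Substituting $z=(t-\mu)/\sigma$, with $|\mathrm d\mu|=\sigma\,|\mathrm dz|$, gives
$$
\tau_t(B)=\frac\eta2\,(c_1+2c_2)\int_{\Phi^{-1}(B)}\chi(t,z)\,\mathrm dz.
$$
If $(c_1,c_2)=(1,-1)$, every $\kappa_\alpha$ vanishes and some $\tau_t$ has nonzero total mass, which proves (i). If $(c_1,c_2)=(2,-1)$, every $\tau_t$ vanishes and some $\kappa_\alpha$ has nonzero total mass, which proves (ii). ∎

**Proof of Theorem 12.** Here $\tau_j$ is defined as before, as a measure on $[0,1]$.

Assume CEP calibration, so that $Z$ is uniform. Let $\alpha\in(0,1)$ not be an atom of $F(1)$. Almost surely $\{Q_\alpha=1\}=\{F(1)>\alpha\}$. On this event, $Z\le\alpha$ if and only if $Y=1$ and $V\le\alpha/F(1)$. Calibration on this event therefore reads
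$$
\int_{(\alpha,1]}a^{-1}\,\tau_1(\mathrm da)=0.
$$
This holds for all but countably many $\alpha$, so $\tau_1$ vanishes on $(0,1]$. Also $\tau_1(\{0\})=\mathbb P(Y=1,F(1)=0)\le\mathbb P(Z=0)=0$. The same argument on $\{Q_\alpha=K\}$, with $1-Z$ and $1-F(K-1)$, gives $\tau_{K-1}=0$. If $K\le3$, there are no other nontrivial thresholds.

Now let $K=4$. Let $a=F(1)$, $b=F(2)$ and $c=F(3)$ be independent and uniform on $\{0.1,0.2\}$, $(0.3,0.7)$ and $\{0.8,0.9\}$ respectively. Fix a smooth function $g\ge0$, not identically zero, with compact support in $(0.3,0.7)$. For a value $x$ of $a$ or of $c$, let $x'$ be the other value of the same variable, and put
$$
g_x(r)=\frac{r-x}{x'-x}\,\frac{\mathrm d}{\mathrm dr}\big[(r-x')g(r)\big].
$$
Expanding the derivative shows that $g_x+g_{x'}=g$. Set $D=\eta\,\big(g_a(b)+g_c(b)-g(b)/2\big)$, and define
$$
\mathbb P(Y\le1\mid F)=a,\qquad\mathbb P(Y\le2\mid F)=b+D,\qquad\mathbb P(Y\le3\mid F)=c.
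$$
This is a probability law for small $\eta>0$. We have $\mathbb E[D\mid a,b]=\eta g_a(b)$ and $\mathbb E[D\mid b,c]=\eta g_c(b)$. In particular $\mathbb ED=\eta\,\mathbb Eg(b)/2>0$, so marginal calibration fails.

It remains to check that $\mathbb P(Z\le\alpha\mid F)-\alpha$ has mean zero on each event $\{Q_\alpha=j\}$. For $j=1$ and $j=4$ it vanishes identically.

On $\{Q_\alpha=2\}=\{a<\alpha\le b\}$ it equals $D(\alpha-a)/(b-a)$. Its mean on this event is a constant multiple of
$$
\sum_{x<\alpha}(\alpha-x)\int_\alpha^1\frac{g_x(r)}{r-x}\,\mathrm dr=-g(\alpha)\sum_{x<\alpha}\frac{(\alpha-x)(\alpha-x')}{x'-x},
$$
where $x$ ranges over the values of $a$. Either $g(\alpha)=0$, or both values are below $\alpha$ and the two terms cancel.

On $\{Q_\alpha=3\}=\{b<\alpha\le c\}$ it equals $D(\alpha-c)/(b-c)$. Its mean on this event is a constant multiple of
$$
\sum_{x\ge\alpha}(\alpha-x)\int_0^\alpha\frac{g_x(r)}{r-x}\,\mathrm dr=g(\alpha)\sum_{x\ge\alpha}\frac{(\alpha-x)(\alpha-x')}{x'-x},
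$$
where $x$ ranges over the values of $c$. Either $g(\alpha)=0$, or both values are above $\alpha$ and the two terms cancel. ∎
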